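# Dynamic Factor Models with Infinite-Dimensional Factor Space: How Large Must the Blocks Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The one-sided method of Forni, Hallin, Lippi and Zaffaroni for a Generalized Dynamic Factor Model with $q$ shocks splits the panel into blocks of $q+1$ series, filters each block by the autoregression of its common component, and takes principal components. We ask whether such blocks are large enough when the coefficients of the rational loadings are drawn independently from a density. For blocks of $q+p$ series, we prove that the norm of the smallest autoregressive filter exceeds $t$ with probability of exact order $t^{-p}$. It follows that the smallest adequate block size is $q+3$. With $q+1$ series per block, the leading principal components become uncorrelated with the shocks, whatever filters are used. With $q+2$ they fail with probability bounded away from zero. With $q+3$ they recover the shocks at rate $n^{-1/2}$. The Yule–Walker estimator with blocks of size $q+1$ is inconsistent in long Gaussian panels, even after averaging over permutations. A ridge version with blocks of size $q+3$ attains the rate previously obtained under a uniform determinant condition, which fails almost surely in this setting.

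JEL subject classification: C32, C38, C55.

Key words and phrases: Generalized dynamic factor models. Singular autoregressions. Random coefficients. Left inverses of rational matrices.

## 1 Introduction

This paper concerns the block autoregressions used by Forni, Hallin, Lippi and Zaffaroni (2014), henceforth FHLZ, to estimate the Generalized Dynamic Factor Model of Forni et al. (2000). The model is

$$x_{it}=\chi_{it}+\xi_{it},\qquad \chi_{it}=b_i(L)u_t=\sum_{f=1}^q\frac{c_{if}(L)}{d_{if}(L)}u_{ft},\tag{1.1}$$

where $u_t$ is a $q$-dimensional orthonormal white noise, the polynomials $c_{if}$ and $d_{if}$ have degrees at most $s_1$ and $s_2$, and $d_{if}(0)=1$.

Building on Anderson and Deistler (2008), Forni et al. (2015) show that, generically, any $q+1$ common components satisfy an autoregression of order at most $S=qs_1+q^2s_2$. Placing these autoregressions on the diagonal of a matrix $A(L)$ gives

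$$Z_t=A(L)x_t=Ru_t+\Phi_t,\qquad \Phi_t=A(L)\xi_t.\tag{1.2}$$

FHLZ estimate $u_t$ by the first $q$ principal components of $Z_t$. To keep $\Phi_t$ idiosyncratic, their Assumption 7 bounds the Yule–Walker determinants away from zero, uniformly over the blocks.

Genericity, however, is a property of one block, and the number of blocks tends to infinity. Suppose that the coefficients are drawn at random, as they are in the motivating example and the simulations of FHLZ. *How many series must a block contain for the principal components of (1.2) to recover the shocks?*

The simplest moving average shows what can go wrong. If $q=1$ and $\chi_{it}=(a_i+b_iL)u_t$, then

$$\begin{pmatrix}\chi_{1t}\\ \chi_{2t}\end{pmatrix}=\frac1{a_1b_2-a_2b_1}\begin{pmatrix}b_1\\ b_2\end{pmatrix}(b_2\chi_{1,t-1}-b_1\chi_{2,t-1})+\begin{pmatrix}a_1\\ a_2\end{pmatrix}u_t .$$

Among $n/2$ independent blocks, the smallest denominator is of order $1/n$. The filtered idiosyncratic component of that block has variance of order $n^2$, while the common eigenvalue is of order $n$.

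We consider the general model (1.1) with blocks of $q+p$ series and prove the following.

(i) The norm of the smallest autoregressive filter of a block, with no restriction on the order, has a tail of exact order $t^{-p}$ (Proposition 1). The first eigenvalue of the covariance of $\Phi_t$ therefore grows like $n^{2/p}$ at best (Proposition 2).

(ii) The principal components of $Z_t$ can recover the shocks consistently if and only if $p\ge3$ (Proposition 3). The threshold does not depend on $q$, $s_1$ or $s_2$.

(iii) The FHLZ estimator is inconsistent when $T$ is large relative to $n$, with or without averaging over permutations (Proposition 4).

(iv) With $p\ge 3$, a ridge estimator attains the FHLZ rate as $n,T\to\infty$ in any manner (Proposition 5).

Result (iii) does not contradict the theorems of FHLZ, because their assumptions fail with probability one in this setting.

Later work has retained uniform conditions of the same kind. Barigozzi and Hallin (2020, Assumption L4) impose the determinant bound on all $(q+1)$-dimensional subvectors. Gersing (2025) obtains one-sided representations without rationality, assuming a uniform minimum-phase property after the series have been reordered, discarded or stacked. Barigozzi et al. (2024) derive asymptotic distributions for estimators based on (1.2). To our knowledge, the size of the filters under random coefficients, and the block size it requires, have not been studied.

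Proposition 1 is an average-case result on the matrix corona problem, which asks for a bounded analytic left inverse of an analytic matrix. The known bounds are for the worst case, in terms of the least singular value $\delta$ over the disc. Treil and Wick (2005) obtain $\delta^{-q-1}\log(1/\delta)$, and Fricain et al. (2023) show that $\delta^{-2}$ is the sharp order already for two polynomials of bounded degree. Such bounds would give at most half of the exponent in (i). The exponent $p$ is the codimension of the set of blocks having a real zero, as the principle of Demmel (1988) suggests. His argument does not apply directly, because the norm of the inverse is not comparable to an inverse distance. In communications, Slock (2008) studies related tail exponents for linear equalizers of complex moving-average channels. Here the coefficients are real, the filters are rational, and no delay is allowed.

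Section 2 gives the assumptions and the population results, and Section 3 treats estimation. Section 4 applies the results to the simulation design of FHLZ, and Section 5 concludes. The longer proofs are in the Appendix.

## 2 Assumptions and population results

### 2.1 Common and idiosyncratic components

Let $\vartheta_i\in\mathbb R^{q(s_1+s_2+1)}$ collect the coefficients of the row $b_i(L)$, and let $\vartheta=(\vartheta_i)_{i\ge1}$.

**Assumption 1** *The $\vartheta_i$ are i.i.d. and independent of $(u,\xi)$. Moreover:*

*(i) $\vartheta_i$ has a bounded density with compact support. On this support no denominator has a root of modulus less than some $\phi>1$.*

*(ii) The density is bounded away from zero on some open ball $\mathcal U$.*

*(iii) Either $q\ge2$ and $s_1+s_2\ge1$; or $q=1$, $s_1\ge1$, and at some point of $\mathcal U$ the numerator has a root in $(-1,1)$.*

The ball $\mathcal U$ may be arbitrarily small. For $q\geq2$, part (iii) excludes only the static model. For $q=1$ some such condition is needed, since a series whose numerator is uniformly invertible has a bounded autoregression of its own.

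Spectral densities are normalized so that an orthonormal white noise has spectral density $I$. Population covariances are conditional on $\vartheta$. The letters $c,C$ denote positive constants that may change from line to line. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\mu_j(\cdot)$ for the $j$-th largest eigenvalue.

**Assumption 2** *The process $\xi$ is stationary, has mean zero, and is orthogonal to $u$ at all leads and lags. Its spectral density satisfies $cI\le\Sigma_n^\xi(\theta)\le CI$ for all $n$ and $\theta$.*

Let $B_n(z)$ have rows $b_1(z),\dots,b_n(z)$. For fixed $|z|\le1$ and $v\ne0$, the event $b_i(z)v=0$ has probability zero. The uniform law of large numbers then gives, almost surely for large $n$,

$$cnI\le B_n(z)^*B_n(z)\le CnI,\qquad |z|\le1.\tag{2.1}$$

### 2.2 The size of the autoregressive filters

Fix $p\ge1$, let $n=m(q+p)$, and divide $B_n$ into consecutive blocks $B^1,\dots,B^m$ of $q+p$ rows. Put $R^k=B^k(0)$ and $R=B_n(0)$. For $A(z)=\sum_{j\ge0}A_jz^j$, set $|A|^2=\sum_j\|A_j\|_F^2$.

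**Definition 1** *An autoregressive filter for block $k$ is a real matrix power series $A$ such that $|A|<\infty$, $A_0=I$ and $A(z)B^k(z)=R^k$. The infimum of $|A|$ over these filters is denoted by $M_k$.*

The filters form a closed affine subspace of a Hilbert space. When $M_k<\infty$, the infimum is thus attained by a unique *minimal filter*. Neither finite order nor stability is required, so lower bounds on $M_k$ apply to every choice of autoregression.

Fix radii $1<\phi_0<\phi_1<\phi_2<\phi_3<\phi$. Let $N_k$ be the infimum of $\sup_{|z|\le\phi_0}\|G(z)\|$ over analytic matrices $G$ with real coefficients such that $GB^k=I$. For each such $G$,

$$A(z)=I-\big(B^k(z)-R^k\big)G(z)\tag{2.2}$$

is an autoregressive filter with geometrically decaying coefficients. Since $N_k\ge c$, this gives $M_k\le CN_k$.

**Proposition 1** *Under Assumption 1, for every $p\ge1$ there are $c,C>0$ such that, for all $t\ge1$,*

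$$ct^{-p}\le \mathrm P(M_k>t)\le Ct^{-p}\qquad\text{and}\qquad \mathrm P(N_k>t)\le Ct^{-p}.$$

See Appendix A for the proof.

Choose autoregressive filters $A^1,\dots,A^m$, possibly depending on $n$ and on all of $\vartheta$. Define $Z_t$ and $\Phi_t$ by (1.2), with covariance matrices $\Gamma^Z=RR'+\Gamma^\Phi$ and $\Gamma^\Phi$.

**Proposition 2** *Let Assumptions 1 and 2 hold.*

*(i) With the minimal filters, $n^{-2/p}\mu_1(\Gamma^\Phi)$ is bounded away from zero and infinity in probability. The lower bound holds for any filters.*

*(ii) The event that Assumptions 5 and 7 of FHLZ both hold has probability zero.*

PROOF. Let $Q_k=\sum_jA^k_jA_j^{k\prime}$, so that $\operatorname{tr}Q_k=|A^k|^2$. By Assumption 2,

$$c\operatorname{diag}(Q_1,\dots,Q_m)\le\Gamma^\Phi\le C\operatorname{diag}(Q_1,\dots,Q_m).\tag{2.3}$$

Thus $\mu_1(\Gamma^\Phi)$ is comparable to $\max_k|A^k|^2$. The $M_k$ are i.i.d., so (i) follows from Proposition 1.

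Assumption 5 of FHLZ provides autoregressive filters of degree $S$, and their Assumption 7 bounds these filters uniformly through the Yule–Walker equations. Together they imply $\sup_kM_k<\infty$, which has probability zero. □

### 2.3 Principal components of the filtered panel

Let $p_j$ be orthonormal eigenvectors of $\Gamma^Z$, with eigenvalues $\mu_j=\mu_j(\Gamma^Z)$. The share of the variance of $u_t$ explained by the first $r$ principal components is

$$\mathcal R_n(r)=\frac1q\sum_{j=1}^r\frac{\|R'p_j\|^2}{\mu_j}\in[0,1].$$

**Proposition 3** *Let Assumptions 1 and 2 hold.*

*(i) Blocks of size $q+1$. For any filters and any $r=r_n$, we have $\mathcal R_n(r)=O_{\mathrm P}(r^2/n)$.*

*(ii) Blocks of size $q+2$. For any filters, any fixed $r$ and any $\varepsilon>0$,*

$$\liminf_n\mathrm P\big(\mathcal R_n(r)<\varepsilon\big)>0,\qquad \liminf_n\mathcal R_n(r)=0\ \text{ a.s.}$$

*With the minimal filters, also $\liminf_n\mathrm P(\mathcal R_n(q)>1-\varepsilon)>0$.*

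*(iii) Blocks of size $q+3$ or more. With the minimal filters, $1-\mathcal R_n(q)=O(1/n)$ almost surely.*

PROOF. Let $M_{(r)}$ be the $r$-th largest of $M_1,\dots,M_m$. By (2.3), $\mu_r\ge cM_{(r)}^2$. Since $\|R\|_F^2\le Cn$,

$$\mathcal R_n(r)\le Cn/M_{(r)}^2.\tag{2.4}$$

(i) Let $K$ be large. We may assume $n\ge Kr$, since otherwise $K^2r^2/n\geq1$. The number of $M_k$ exceeding $n/(Kr)$ is binomial with mean at least $cKr$. By Chebyshev's inequality it is at least $r$ with probability at least $1-C/K$. In that case (2.4) gives $\mathcal R_n(r)\le CK^2r^2/n$.

(ii) The number of $M_k$ exceeding $K\sqrt n$ is binomial with mean between $c/K^2$ and $C/K^2$. It is therefore at least $r$ with probability bounded away from zero, and then $\mathcal R_n(r)\le C/K^2$. For $m=2^l$ the same holds if we count only blocks with $2^{l-1}<k\le2^l$. These events are independent over $l$, so the Borel–Cantelli lemma gives the almost sure statement.

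For the last statement, note that

$$1-\mathcal R_n(q)=\frac1q\sum_{j\le q}\frac{p_j'\Gamma^\Phi p_j}{\mu_j},\tag{2.5}$$

and that $\mu_q\ge cn$ by (2.1). The right-hand side is at most $C\delta$ when $\max_kM_k^2\le\delta n$. This event has probability at least $(1-C/(\delta n))^m$, which is bounded away from zero.

(iii) Now $\mathrm EM_k^2<\infty$. Hence, almost surely, $\sum_kM_k^2=O(n)$ and $\max_kM_k^2=o(n)$. With $W=(\Gamma^\Phi)^{1/2}$, (2.3) gives $\|WR\|^2=O(n)$ and $\|W\|^2=o(n)$. Let $P=(p_1\cdots p_q)$ and $\Lambda=\operatorname{diag}(\mu_1,\dots,\mu_q)$. From $P=(RR'+W^2)P\Lambda^{-1}$ we obtain

$$\|WP\|\le\frac{\|WR\|\,\|R\|+\|W\|^2\|WP\|}{\mu_q}=O(1)+o(1)\|WP\|.$$

So $\|WP\|=O(1)$, and (2.5) completes the proof. □

Thus, with blocks of size $q+1$, even $o(\sqrt n)$ principal components explain a vanishing share of the shocks. With blocks of size $q+3$, the eigenvalue $\mu_1(\Gamma^\Phi)$ still diverges, like $n^{2/3}$, but the shocks are recovered at the same rate as if it were bounded.

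Proposition 3 concerns principal components of the covariance matrix, as in FHLZ. Reweighting the series is another way to avoid the problem in population. Take the minimal filters and let $D$ be the diagonal of $\Gamma^Z$. By (2.3), $D^{-1/2}\Gamma^\Phi D^{-1/2}$ is bounded, while $R'D^{-1}R/n$ has a positive definite limit. By (2.5), the principal components of the standardized $Z_{it}$ then recover $u_t$ for every $p\geq 1$. We do not study the sample version of that procedure.

## 3 Estimation: asymptotics

### 3.1 Estimation of the spectral density

Let $\hat\Sigma^x(\theta)$ be a lag-window estimator with integer bandwidth $J_T$. Let $\nu$ be the uniform distribution on the frequencies $\theta_h=\pi h/J_T$, $-J_T<h\le J_T$. Set

$$\rho_T=\frac T{J_T\log J_T},\qquad \zeta_{nT}=\max\big(n^{-1/2},\rho_T^{-1/2}\big).$$

**Assumption 3** *(i) The process $(u,\xi)$ is Gaussian, and $\sum_j|\sigma_{ij}^\xi(\theta)|\le C$ for all $i$ and $\theta$.*

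*(ii) For some $\delta>0$, $T^\delta\le J_T\le T^{1-\delta}$. Uniformly in $i$, $j$ and $\vartheta$,*

$$\mathrm E\Big(\max_h|\hat\sigma_{ij}^x(\theta_h)-\sigma_{ij}^x(\theta_h)|^2\,\Big|\,\vartheta\Big)\le C/\rho_T .$$

The summability condition in (i) is inequality (2.7) of FHLZ. The bound in (ii) is the conclusion of their Proposition 6, which gives sufficient conditions on the kernel.

Let $\hat\Lambda(\theta)$ and $\hat P(\theta)$ contain the first $q$ eigenvalues and eigenvectors of $\hat\Sigma^x(\theta)$. Put $\hat B_n=\hat P\hat\Lambda^{1/2}$, with blocks $\hat B^k$. The estimated common autocovariances of block $k$ are

$$\hat\Gamma_j^k=\int e^{\imath j\theta}\hat B^k(\theta)\hat B^k(\theta)^*\,d\nu .$$

Given estimated filters, let $\hat Z_t=\hat A(L)x_t$. We write $\langle y,y\rangle$, $\langle y,u\rangle$, and so on, for the averages of $y_ty_t'$, $y_tu_t'$ over the dates at which $\hat Z_t$ is available. Let $\hat v_t$ be the first $q$ sample principal components of $\hat Z_t$, normalized by $\langle\hat v,\hat v\rangle=I$.

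### 3.2 The Yule–Walker estimator

The Yule–Walker equations of order $S'$ based on the $\hat\Gamma_j^k$ are the normal equations for minimizing

$$\|A\hat B^k\|_\nu^2=\int\|A(e^{-\imath\theta})\hat B^k(\theta)\|_F^2\,d\nu\tag{3.1}$$

over real polynomials of degree at most $S'$ with $A_0=I$. Let $\hat A^k$ be any minimizer. For $p=1$ and $S'=S$, the resulting $\hat v_t$ is the FHLZ estimator. (They count the frequency $\pi$ twice, which the proof also covers.)

**Proposition 4** *Let Assumptions 1 through 3 hold and fix $S'\ge S$. Let $n,T\to\infty$ with $n/\rho_T\to0$ and $n^2/T\to0$.*

*(i) If $p=1$, then $\langle\hat v,u\rangle\to0$ in probability.*

*(ii) Let $p=1$. Let $\bar v_t$ be the average of the estimators obtained from any number of permutations of the panel, chosen independently of $(\vartheta,u,\xi)$. Each estimator may be rotated by an arbitrary data-dependent orthogonal matrix. Then*

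$$\frac{\sum_t\|\bar v_t-u_t\|^2}{\sum_t\|u_t\|^2}\ge1-o_{\mathrm P}(1).$$

*(iii) If $p=2$, then $\liminf \mathrm P(\|\langle\hat v,u\rangle\|<\varepsilon)>0$ for every $\varepsilon>0$.*

See Appendix B for the proof. The ratio in (ii) is the loss used in the simulations of FHLZ. It equals one for the estimator that is identically zero.

### 3.3 A ridge estimator with blocks of size q + 3

In larger blocks the population Yule–Walker equations need not have a unique solution (Deistler et al., 2010), so we regularize them. Let $K=\lceil(\log\zeta_{nT})^2\rceil$ and $\hat Y_j^k(A)=\sum_lA_l\hat\Gamma^k_{j-l}$. Define $\hat A^k$ as the minimizer of

$$\sum_{j=1}^{2K}\|\hat Y_j^k(A)\|_F^2+\zeta_{nT}^2|A|^2\tag{3.2}$$

over real polynomials of degree at most $K$ with $A_0=I$. The other steps are unchanged.

**Proposition 5** *Let Assumptions 1 through 3 hold, let $p\ge3$, and let $n,T\to\infty$. There are orthogonal matrices $\hat Q$ such that*

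$$\frac1{T-K}\sum_{t=K+1}^T\|\hat v_t-\hat Qu_t\|^2=O_{\mathrm P}(\zeta_{nT}^2).$$

*Moreover, let $b_{i,j}$ be the coefficient of $L^j$ in $b_i(L)$. For fixed $i$ and $j$,*

$$\frac1{T-K}\sum_{t=K+1}^{T-j}x_{i,t+j}\hat v_t'=b_{i,j}\hat Q'+O_{\mathrm P}(\zeta_{nT}).$$

See Appendix C for the proof. The rate is that of Propositions 10 and 11 of FHLZ. No determinant condition and no separation of eigenvalues is needed.

## 4 The simulation design of FHLZ

Model I of FHLZ is

$$x_{it}=\frac{a_{i1}}{1-\alpha_{i1}L}u_{1t}+\frac{a_{i2}}{1-\alpha_{i2}L}u_{2t}+\xi_{it},$$

where we read their second $a_{i1}$ as $a_{i2}$. The $a_{if}$ are uniform on $[-1,1]$, the $\alpha_{if}$ are uniform on $[-0.8,0.8]$, the $u_{ft}$ and $\xi_{it}$ are standard Gaussian, and all are independent.

Assumptions 1, 2 and 3(i) hold with $q=2$, $s_1=0$, $s_2=1$ and $S=4$. In this design, therefore, blocks of three series fail, blocks of four fail with positive probability, and blocks of five succeed.

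The good performance reported by FHLZ is compatible with this. They take $J_T=T^{2/3}$ and $T\le480$, so that $\rho_T<2$, while $n\ge30$. They also select the order by BIC. Proposition 4 concerns the opposite situation, in which the order is large enough and the spectrum is estimated well enough for the sample filters to reproduce the large population filters.

## 5 Conclusions

Generically, $q+1$ series suffice for a singular autoregression to exist. Under random coefficients, $q+3$ are necessary and sufficient for its smallest filter to have a finite second moment. The second condition is the one that governs the principal components of the filtered panel.

Two questions remain open. The upper bound in Proposition 1 uses filters of infinite order with geometric decay, and we do not know whether the same tail can always be attained at a fixed order. We also do not determine the behavior of the Yule–Walker estimator when $n$ is large relative to $\rho_T$, or when its order is selected from the data.

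# Appendix

## A Proof of Proposition 1

We drop the block index. The matrix $B$ and its derivative $\dot B$ are bounded by a constant on $|w|\le\phi_3$. Let $\sigma(w)$ be the least singular value of $B(w)$, and put

$$\Delta(w)=\det\big(B(w)^*B(w)\big)^{1/2},\qquad \tau(w)=\sigma(w)\Delta(w).$$

Lemma 1 bounds $N$ by an integral involving $1/\tau$, and Lemma 2 controls $\tau$ at a single non-real point. Together they give the upper bound. Lemma 3 gives the lower bound.

The ratio $\Delta/\sigma$ is the product of the $q-1$ largest singular values. Hence, up to constant factors,

$$\tau\asymp\frac{(\text{largest modulus of a minor of order }q)^2}{\text{largest modulus of a minor of order }q-1},\tag{A.1}$$

where the denominator is one if $q=1$.

Let $\mathcal Z$ be the set of zeros and poles of all minors of $B$ that do not vanish identically. Their number, with multiplicity, is bounded by a constant. Set $\ell_*=\phi_3-\phi_2$ and $\varrho(w)=\min(\ell_*,\operatorname{dist}(w,\mathcal Z))$. Splitting the minors in (A.1) into linear factors shows that

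$$\tau(w')\asymp\tau(w)\qquad\text{if }|w|\le\phi_2\text{ and }|w'-w|\le\varrho(w)/2.\tag{A.2}$$

The next lemma uses a division formula of the type of Berndtsson (1983) and Andersson (2006). We write $\lambda$ for area measure.

**Lemma 1** *If $B(w)$ has rank $q$ for all $|w|\le\phi_2$, then*

$$N\le C\int_{|w|\le\phi_2}\frac{d\lambda(w)}{\varrho(w)\tau(w)}.$$

PROOF. Let $B^+=(B^*B)^{-1}B^*$, $\Pi=I-BB^+$ and $\Omega=(\Pi\dot BB^+)^*$, all evaluated at $w$. With $\bar\partial=\partial/\partial\bar w$,

$$\bar\partial B^+=(B^*B)^{-1}\dot B^*\Pi=B^+\Omega,\qquad \Omega B(w)=0.$$

We first bound $\Omega$. Let $B_J$ be the $q\times q$ submatrix whose determinant has largest modulus at $w$, and let $X=BB_J^{-1}$. The entries of $X$ are ratios of minors and have modulus at most one at $w$. Logarithmic differentiation gives $\|\dot X(w)\|\le C/\varrho(w)$. Since $\Pi X=0$, we have $\Pi\dot BB^+=\Pi\dot XB_JB^+$. The matrix $B_JB^+$ consists of rows of the projection $BB^+$. Thus $\|\Omega\|\le C/\varrho$.

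For $|z|<\phi_1$ define

$$F=B^+(w)B(z),\qquad V=\operatorname{adj}(F)B^+(w),\qquad H=\frac{B(z)-B(w)}{z-w}.$$

Then $VB(z)=(\det F)I$ and $\bar\partial F=(z-w)B^+\Omega H$. By Jacobi's formula,

$$\bar\partial\big((\det F)F\big)=(z-w)\big[\operatorname{tr}(V\Omega H)B^++B^+\Omega HV\big]B(z).$$

Let $\psi$ be a fixed smooth function, equal to one on $|w|\le\phi_1$ and supported in $|w|<\phi_2$. Apply the Cauchy–Pompeiu formula $f(z)=\pi^{-1}\int\bar\partial f(w)(z-w)^{-1}d\lambda(w)$ to $f=\psi(\det F)F$, which equals $I$ at $w=z$. This gives $G(z)B(z)=I$, where

$$G(z)=\frac1\pi\int\Big\{\psi\big[\operatorname{tr}(V\Omega H)B^++B^+\Omega HV\big]+\frac{\bar\partial\psi}{z-w}(\det F)B^+\Big\}\,d\lambda(w).$$

The matrix $G$ is analytic in $|z|<\phi_1$.

Write $B(w)=OD$ with $O^*O=I$ and $|\det D|=\Delta$. Then $F=D^{-1}O^*B(z)$ and $V=(\det D)^{-1}\operatorname{adj}(O^*B(z))O^*$. Hence $\|V\|+|\det F|\le C/\Delta$. Also $\|B^+\|=1/\sigma$ and $\|H\|\le C$. For $|z|\le\phi_0$ the integrand is therefore at most $C/(\varrho\tau)$. Averaging $G(z)$ with $\overline{G(\bar z)}$ makes the coefficients real. □

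Let $\mathrm P_0$ be the law under which all numerator coefficients are uniform on a large interval $[-C_0,C_0]$, all denominators are uniform on the compact set of polynomials allowed by the root condition in Assumption 1(i), and all are independent. The law of a block is at most $C\mathrm P_0$, so it suffices to prove the upper bound under $\mathrm P_0$.

If $s_1\ge1$, let $\mathcal N$ be the sure event. If $s_1=0$, let $\mathcal N$ be the event that every column has a numerator of modulus at least $C_0/2$.

**Lemma 2** *If $|w|\le\phi_3$ and $y=|\operatorname{Im}w|>0$, then for all $\varepsilon>0$,*

$$\mathrm P_0\big(\tau(w)\le\varepsilon,\ \mathcal N\big)\le C\varepsilon^{p+3/4}y^{-p-1/2}.$$

PROOF. We may take $\varepsilon\le1$. Put $\kappa=(p+\frac12)/(p+1)<1$.

*One entry.* For an entry $b=c(w)/d(w)$, any $a\in\mathbb C$ and any $r>0$, we claim that

$$\mathrm P_0(|b-a|\le r)\le Cr^{1+\kappa}y^{-\kappa}\times\begin{cases}1,&s_1\ge1,\\ |a|^{-\kappa},&s_1=0.\end{cases}\tag{A.3}$$

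The event implies $|c(w)-ad(w)|\le Cr$. The constant coefficient of $c$ enters only the real part of this expression, and integrating over it gives a factor $Cr$.

If $s_1\ge1$, the linear coefficient of $c$ enters the imaginary part with slope $\pm y$. This gives a further factor $\min(1,Cr/y)$.

If $s_1=0$, the imaginary part is an affine function of the coefficients of $d$. Its constant term is $-\operatorname{Im}a$ and its first slope is $-\operatorname{Im}(aw)$. One of these has modulus at least $c|a|y$, because

$$|a|^2\operatorname{Im}w=\operatorname{Re}a\operatorname{Im}(aw)-\operatorname{Im}a\operatorname{Re}(aw).$$

An affine function with a coefficient of modulus $\alpha$ either has a slope of order at least $\alpha$, or exceeds $\alpha/2$ in modulus throughout our bounded set. So the further factor is $\min(1,Cr/(|a|y))$. Since $\min(1,x)\le x^\kappa$, (A.3) follows.

*Reduction to $p+1$ independent rows.* By a union bound, we may restrict to the event that the upper left submatrix $B_{11}$ of $B(w)$, of order $q-1$, has the largest minor of that order. Let $g=|\det B_{11}|$ and $\beta=(b_{1q},\dots,b_{q-1,q})'$. For each of the $p+1$ rows $i\ge q$ put

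$$\gamma_i=(b_{i1},\dots,b_{i,q-1})B_{11}^{-1},\qquad t_i=b_{iq}-\gamma_i\beta .$$

When $q=1$, take $g=1$ and $t_i=b_{i1}$. By Cramer's rule, $\|\gamma_i\|_\infty\le1$. Since $g|t_i|$ is the modulus of a minor of order $q$, (A.1) gives $\tau\ge cg|t_i|^2$. Thus $\tau\le\varepsilon$ implies all the events

$$\mathcal F_i=\{\|\gamma_i\|_\infty\le1,\ |t_i|\le r\},\qquad r=C(\varepsilon/g)^{1/2}.$$

We condition on the first $q-1$ rows, which makes these events independent.

*One row.* Fix the coefficients of row $i$, except the constant terms of its first $q-1$ numerators. Then $\gamma_i$ is an affine function of these $q-1$ real variables, with complex determinant of modulus at least $c/g$. By multilinearity, we can select the real or the imaginary part of each coordinate so that the resulting real map has determinant of modulus at least $c/g$. The selected vector has density at most $Cg$.

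If $\|\beta\|\ge c_1$, for a fixed $c_1>0$, the same argument applies after replacing by $\gamma_i\beta$ the coordinate at which $\beta$ is largest. Since $\kappa<1$, we obtain

$$\mathrm P_0(\|\gamma_i\|_\infty\le1)\le Cg,\qquad \mathrm E_0\big(1\{\|\gamma_i\|_\infty\le1\}\,|\gamma_i\beta|^{-\kappa}\big)\le Cg\ \text{ if }\|\beta\|\ge c_1 .$$

Now apply (A.3) to $b_{iq}$, which is independent of $\gamma_i$. If $s_1\ge1$ or $\|\beta\|\ge c_1$, then, as $g\le C$,

$$\mathrm P_0(\mathcal F_i)\le Cg\,r^{1+\kappa}y^{-\kappa}\le C\varepsilon^{(1+\kappa)/2}y^{-\kappa}.\tag{A.4}$$

Suppose finally that $s_1=0$ and $\|\beta\|<c_1$, with $c_1$ small. On $\mathcal N$ the last column has an entry bounded away from zero, whereas $|b_{iq}|\le r+Cc_1$ on $\mathcal F_i$. So $\mathcal N\cap\bigcap_i\mathcal F_i$ is empty unless $r\ge c$. In that case $\mathrm P_0(\mathcal F_i)\le Cg\le C\varepsilon$, and the final bound of (A.4) holds again.

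Raising that bound to the power $p+1$ proves the lemma. □

**Proof of the upper bound.** Let $t$ be large, and let $\ell_j=2^j/t$ for those $j\ge0$ with $\ell_j\le\ell_*$. Let $\mathcal G_j$ consist of the points of modulus at most $\phi_3$ whose real and imaginary parts lie in $\ell_j(\mathbb Z+\frac12)$. Every point of $|w|\le\phi_2$ is within $\ell_j$ of $\mathcal G_j$. Since $p+\frac12>1$,

$$\sum_{w\in\mathcal G_j}|\operatorname{Im}w|^{-p-1/2}\le C\ell_j^{-p-3/2}.$$

Put $a=1/(2p+2)$ and $\varepsilon_j=C_12^{(1+a)j}t^{-2}$, with $C_1$ a large constant. Let $\mathcal A$ be the event that $\tau>\varepsilon_j$ on $\mathcal G_j$ for every $j$. By Lemma 2,

$$\mathrm P_0(\mathcal N\setminus\mathcal A)\le C\sum_j\varepsilon_j^{p+3/4}\ell_j^{-p-3/2}\le Ct^{-p}\sum_j2^{-j/4}\le Ct^{-p}.$$

We show that $N\le Ct$ on $\mathcal A$. Since $\tau\le C\sigma^2$, we have $\sigma\ge c\sqrt{C_1}/t$ on $\mathcal G_0$. Singular values are Lipschitz in $w$. So for $C_1$ large, none of them falls by more than half within distance $1/t$ of a point of $\mathcal G_0$. Hence $\tau\ge ct^{-2}$ on $|w|\le\phi_2$, and Lemma 1 applies.

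The region $\varrho\le2/t$ contributes at most $Ct^2\cdot t^{-1}$ to the integral in Lemma 1. The region $2\ell_j<\varrho\le4\ell_j$ has area at most $C\ell_j^2$, and there $\tau\ge c\varepsilon_j$ by (A.2). It contributes at most $C\ell_j/\varepsilon_j\le Ct2^{-aj}$. Summing over $j$ gives $N\le Ct$. We have proved that

$$\mathrm P_0(N>t,\ \mathcal N)\le Ct^{-p},\qquad t>0.\tag{A.5}$$

It remains to remove $\mathcal N$ when $s_1=0$. Write $B=\tilde BD$, where $D$ is diagonal and $C_0D_{ff}$ is the largest modulus of a numerator in column $f$. Then $D$ is independent of $\tilde B$, the event $\mathcal N$ depends only on $D$, and $\mathrm P_0(D_{ff}\le x)=x^{q+p}$. Moreover,

$$N(\tilde B)\le N(B)\le\|D^{-1}\|N(\tilde B).$$

The first inequality and (A.5) give $\mathrm P_0(N(\tilde B)>t)\le Ct^{-p}$. The second then gives $\mathrm P_0(N(B)>t)\le Ct^{-p}\,\mathrm E_0\|D^{-1}\|^p\le Ct^{-p}$. The bound for $M$ follows from $M\le CN$. □

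Part (b) of the next lemma is needed only in Appendix B.

**Lemma 3** *For all small $\varepsilon>0$ there is an event $\mathcal E_\varepsilon$, depending on the coefficients of the block, with $\mathrm P(\mathcal E_\varepsilon)\ge c\varepsilon^p$, on which:*

*(a) there are a real $z_1$ with $|z_1|\le1-c$ and a real vector $v_1$ with $\|v_1\|\le C$ such that $\|B(z_1)v_1\|\le C\varepsilon$ and $\|B(0)v_1\|\ge c$;*

*(b) there is an autoregressive filter $A^0$ of degree at most $S$ with $|A^0|\le C/\varepsilon$.*

PROOF. *Step 1: a real zero of the first $q$ rows.* We choose a point of $\mathcal U$, a number $z_*\in(-1,1)\setminus\{0\}$ and a real vector $v_*$ with three properties:

- $b(z_*)v_*=0$;
- the entries of $v_*$ are nonzero, and the first equals one;
- the map from the coefficients to $(b(z_*),\dot b(z_*))\in\mathbb R^{2q}$ is a submersion at that point.

The third property always holds if $s_1\ge1$. If $s_1=0$, it holds when all $c_f\ne0$ and $d_f(z_*)\ne z_*\dot d_f(z_*)$. For $q\ge2$, it therefore suffices to take a point with all $c_f(0)\ne0$ and a small $z_*$. For $q=1$ we use Assumption 1(iii), perturbing $c(0)$ if the root is zero.

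As the coefficients range over $\mathcal U\cap\{b(z_*)v_*=0\}$, the vector formed by $\dot b(z_*)v_*$ and the last $q-1$ entries of $b(z_*)$ covers an open subset of $\mathbb R^q$. Choose $q$ rows for which these vectors are linearly independent. They form the Jacobian of the equations $b_i(z)v=0$, $i\le q$, with respect to $z$ and the last $q-1$ entries of $v$. By the implicit function theorem, every nearby choice of $q$ rows has a real solution $(z_1,v_1)$ near $(z_*,v_*)$. The hypersurface $\mathcal H=\{b(z_1)v_1=0\}$ in the coefficient space of one row still meets $\mathcal U$.

*Step 2: the other zeros.* Let $e_i=\prod_fd_{if}$ and $n_i=e_ib_i$. The row $n_i$ is a polynomial of degree at most $s=s_1+(q-1)s_2\ge1$. Let $D(z)$ have rows $n_1,\dots,n_q$.

Outside a proper algebraic set of coefficients, $\det D$ has $qs$ distinct zeros; an example is obtained by setting $c_{if}=0$ for $f\ne i$. Take the first $q$ rows as in Step 1 and outside this set. Then the coefficient of $z^s$ in $D$ is invertible. Denote the zeros by $z_1,\dots,z_{qs}$, and let $v_j$ span the kernel of $D(z_j)$.

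*Step 3: one more row.* We claim that some point $\vartheta^\dagger\in\mathcal U\cap\mathcal H$ has $n(0)v_1\ne0$ and $n(z_j)v_j\ne0$ for all $j\ge2$. It suffices to show that, for $z'\ne z_1$ and $v'\ne0$, the function $n(z')v'$ does not vanish on an open part of $\mathcal H$.

Suppose it does. Then, for an open set of denominators, the two linear forms

$$\sum_f\frac{c_f(z')v'_f}{d_f(z')},\qquad\sum_f\frac{c_f(z_1)v_{1f}}{d_f(z_1)}$$

in the numerator coefficients are proportional. If $s_1\ge1$, comparing the constant and linear coefficients of $c_1$ gives $z'=z_1$. If $s_1=0$, then $q\ge2$ and $s_2\ge1$. Comparing $f=1$ with $f=2$ shows that $d_1(z_1)/d_1(z')$ is constant on an open set of polynomials $d_1$, and again $z'=z_1$. This proves the claim.

*Step 4: the event.* Let $\mathcal E_\varepsilon$ be the event that the last $p$ rows lie in a small fixed ball around $\vartheta^\dagger$, that the first $q$ rows lie in a sufficiently small fixed neighborhood of those chosen, and that

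$$\varepsilon\le|b_i(z_1)v_1|\le2\varepsilon,\qquad i=q+1,\dots,q+p.$$

Here $z_j$ and $v_j$ vary continuously with the first $q$ rows. The derivative of $b_i(z_1)v_1$ with respect to $c_{i1}(0)$ is $1/d_{i1}(z_1)$. So, given the first $q$ rows, each remaining row meets its conditions with probability at least $c\varepsilon$. This gives the probability bound and (a).

For (b), let $E=\operatorname{diag}(e_i)$ and $r(z)=(E(z)B(z)-B(0))/z$, a polynomial of degree less than $s$. Let $h$ be the polynomial column of degree less than $qs$ such that

$$h(z_j)=\frac{r(z_j)v_j}{n_{q+1}(z_j)v_j},\qquad j=1,\dots,qs.$$

Its coefficients are real, by conjugation symmetry, and are $O(1/\varepsilon)$.

The matrix $D^{-1}$ has a simple pole at $z_j$, and the columns of its residue are multiples of $v_j$. Hence $\tilde h=(r-hn_{q+1})D^{-1}$ has no poles. It is $O(|z|^{qs-1})$ at infinity, so it is a polynomial of degree less than $qs$. Evaluating it on a large fixed circle shows that its coefficients are $O(1/\varepsilon)$.

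The square matrix $H=(\tilde h\ \ h\ \ 0)$ satisfies $HEB=r$. Thus $A^0=(I-zH)E$ satisfies $A^0(0)=I$ and $A^0B=B(0)$. Its degree is at most $qs+qs_2=S$. □

**Proof of the lower bound.** On $\mathcal E_\varepsilon$, every autoregressive filter satisfies

$$c\le\|B(0)v_1\|=\|A(z_1)B(z_1)v_1\|\le C\varepsilon|A|.$$

Therefore $\mathrm P(M\ge c/\varepsilon)\ge c\varepsilon^p$. □

## B Proof of Proposition 4

We use two standard facts about Gaussian variables. First, for polynomials of degree two with values in a normed space, all $L^a$ norms are equivalent, with constants depending only on $a$ (Ledoux and Talagrand, 1991, Section 3.2). So Assumption 3(ii) extends to all moments. Second, the spectral densities of the individual series are uniformly bounded. By Isserlis' formula, each sample autocovariance of the $x_{it}$ and $u_{ft}$ then has error at most $C_aT^{-1/2}$ in $L^a$, given $\vartheta$.

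Let $Y_j^k(A)=\mathrm E\big(A(L)\chi_t^k\,\chi_{t-j}^{k\prime}\mid\vartheta\big)$, for nonrandom $A$, be the population version of $\hat Y_j^k(A)$. The next lemma refines Lemma 4 of FHLZ, whose term $n^{-1/2}$ would be too large for our purpose.

**Lemma 4** *There are variables $\eta_k$ with $\mathrm E(\eta_k^a\mid\vartheta)^{1/a}\le C_a(n^{-1}+\rho_T^{-1/2})$ for all $a\ge1$, and with the following property. With probability tending to one, for all $k$ and all polynomials $A$ of degree at most $J_T/2$,*

$$\big|\,\|A\hat B^k\|_\nu-|AB^k|\,\big|\le\eta_k|A|,\qquad\sum_{j=1}^{J_T}\|\hat Y_j^k(A)-Y_j^k(A)\|_F^2\le\eta_k^2|A|^2.$$

PROOF. Let

$$a_i^2=\frac1n\sum_j\max_h|\hat\sigma^x_{ij}(\theta_h)-\sigma^x_{ij}(\theta_h)|^2,\qquad e=\frac1n+\Big(\frac1n\sum_ia_i^2\Big)^{1/2}.$$

Fix a grid frequency and put $E=\hat\Sigma^x-B_nB_n^*$, so that $\|E\|\le Cne$. We work on the event that (2.1) holds and $e$ is small. By Weyl's inequality, $cnI\le\hat\Lambda\le CnI$.

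With $H=B_n^*\hat B_n\hat\Lambda^{-1}$, the eigenvector equation gives

$$\hat B_n-B_nH=E\hat B_n\hat\Lambda^{-1},\qquad H^*H=I-\hat\Lambda^{-1}\hat B_n^*E\hat B_n\hat\Lambda^{-1}.$$

Thus $\|\hat B_n-B_nH\|\le C\sqrt n\,e$, and $H$ is within $Ce$ of a unitary matrix $O$. Next,

$$E\hat B_n=(\hat\Sigma^x-\Sigma^x)\hat B_n+\Sigma^\xi B_nH+\Sigma^\xi(\hat B_n-B_nH).$$

The $i$-th rows of the three terms have norms at most $Cna_i$, $C$ and $C\sqrt n\,e$, the second by Assumption 3(i). Hence row $i$ of $\hat B_n-B_nO$ has norm at most $C(a_i+e)$.

Let $\check B^k$ be the Taylor polynomial of $B^k$ of degree $\lfloor J_T/2\rfloor$. Let $\eta'_k$ be a large constant times $\sum_ia_i+e+\phi_0^{-J_T/2}$, the sum being over block $k$. Then $\check B^k$ is within $\eta_k'$ of $\hat B^kO^*$ on the grid, and within $\eta_k'$ of $B^k$ on the unit circle.

With $\check B^k$ in place of $\hat B^k$ and $B^k$, all the integrands involved are trigonometric polynomials of degree less than $2J_T$. Their integrals under $\nu$ and under $d\theta/2\pi$ therefore agree. The triangle inequality gives the first bound and Bessel's inequality gives the second, with $\eta_k=C(\eta_k'+\eta_k'^2)$. □

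**Proof of Proposition 4.** *Large estimated filters.* Fix a large number $K$ and put $\varepsilon=1/(K\sqrt n)$. The constants below do not depend on $K$. Consider a block for which $\mathcal E_\varepsilon$ occurs and $\eta_k\le c_0\varepsilon$, where $c_0$ is small. We show that $|\hat A^k|\ge c/\varepsilon$.

We may suppose $|\hat A^k|\le1/\varepsilon$. Since $\hat A^k$ minimizes (3.1), comparison with the filter $A^0$ of Lemma 3 and two applications of Lemma 4 give

$$|\hat A^kB^k|\le\|R^k\|_F+\eta_k\big(|A^0|+|\hat A^k|\big)\le\|R^k\|_F+Cc_0 .$$

(If the frequency $\pi$ is counted twice, the right-hand side increases by $O(1/J_T)$.) The constant term of $\hat A^kB^k$ is $R^k$, so $|\hat A^kB^k-R^k|^2\le Cc_0$. Evaluating at $z_1$ and applying the result to $v_1$,

$$c\le\|R^kv_1\|\le C\sqrt{c_0}+C\varepsilon|\hat A^k|.$$

For $c_0$ small this proves the claim.

The number of blocks for which $\mathcal E_\varepsilon$ occurs is binomial, with mean at least $cn\varepsilon^p$. The probability that there are at least $q$ of them tends to one if $p=1$, and is bounded away from zero if $p=2$. The first $q$ such blocks are determined by $\vartheta$. Since $n/\rho_T\to0$, Markov's inequality given $\vartheta$ shows that they all satisfy $\eta_k\le c_0\varepsilon$, except with probability $o(1)$.

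*Principal components.* Write $\hat Z_t=\mathbb AX_t$, where $X_t=(x_t',\dots,x_{t-S'}')'$. The covariance of $X_t$ is at least $cI$ by Assumption 2, and $\langle X,X\rangle$ differs from it by $O_{\mathrm P}(n/\sqrt T)$. So, with probability tending to one,

$$\langle\hat Z,\hat Z\rangle\ge c\,\mathbb A\mathbb A'.$$

Let $\hat\mu_j$ and $\hat p_j$ be the eigenvalues and eigenvectors of the left-hand side. The inequality gives $\|\mathbb A'\hat p_j\|^2\le C\hat\mu_j$. Moreover $\mathbb A\mathbb A'$ is block diagonal, and its $k$-th block has trace $|\hat A^k|^2$. On the event just constructed, therefore, $\hat\mu_q\ge cK^2n$.

Finally, $\langle X,u\rangle$ differs from $(R',0,\dots,0)'$ by $O_{\mathrm P}(\sqrt{n/T})$. As $\hat A_0=I$, for $j\le q$ we have

$$\|\langle\hat v_j,u\rangle\|=\hat\mu_j^{-1/2}\|\hat p_j'\mathbb A\langle X,u\rangle\|\le\hat\mu_j^{-1/2}\|R\|+o_{\mathrm P}(1)\le C/K+o_{\mathrm P}(1).$$

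Since $K$ is arbitrary, (i) and (iii) follow.

*Permutations.* The assumptions hold with the same constants after any permutation, so (i) holds uniformly over permutations. The variable $\|\langle\hat v,u\rangle\|$ is at most $\|\langle u,u\rangle\|^{1/2}$, which is bounded in $L^2$. Its expectation therefore tends to zero uniformly. Rotations do not change this norm, so $\mathrm E\|\langle\bar v,u\rangle\|\to0$. Expanding $\|\bar v_t-u_t\|^2$ gives (ii). □

## C Proof of Proposition 5

Write $\zeta=\zeta_{nT}$. The choice of $K$ gives $\phi_0^{-K}=o(\zeta)$, $K/\sqrt T=o(\zeta)$ and $K=o(J_T)$. We work on the event of Lemma 4. The variables $\kappa_k=1+\eta_k/\zeta$ have bounded conditional moments of all orders. By Proposition 1 and $p\ge3$, we have $\mathrm EN_k^{5/2}<\infty$.

**Lemma 5** *Let $\alpha_k=|\hat A^k|$ and $E^k=\hat A^kB^k-R^k$. Then*

$$\alpha_k\le CN_k\kappa_k,\qquad|E^k|\le C\zeta N_k^2\kappa_k^2 .$$

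PROOF. Take a left inverse $G$ bounded by $2N_k$ on $|z|\le\phi_0$, and let $A^0$ be the filter (2.2). Its $j$-th coefficient has norm at most $CN_k\phi_0^{-j}$, and $Y^k_j(A^0)=0$ for all $j\ge1$. Also $\sum_j\|Y_j^k(A)\|_F^2\le C|A|^2$ for every $A$.

By Lemma 4, the criterion (3.2) at the truncation of $A^0$ to degree $K$ is at most $C\zeta^2N_k^2\kappa_k^2$. The same bound holds at $\hat A^k$, which proves the first inequality.

For $j>2K$ we have $\|Y_j^k(\hat A^k)\|_F\le C\alpha_k\phi_0^{K-j}$. Using Lemma 4 again for $j\le2K$,

$$\Big(\sum_{j\ge1}\|Y_j^k(\hat A^k)\|_F^2\Big)^{1/2}\le C\zeta N_k\kappa_k^2 .$$

Let $F=E^kG$, so that $F_0=0$, $FB^k=E^k$ and $|F|\le2N_k|E^k|$. Since $E^k$ has no constant term, $|E^k|^2$ equals the inner product of $\hat A^kB^k$ with $FB^k$. Therefore

$$|E^k|^2=\sum_{j\ge1}\operatorname{tr}\big(Y_j^k(\hat A^k)F_j'\big)\le C\zeta N_k^2\kappa_k^2|E^k|.\qquad\square$$

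Lemma 5, the bound $|E^k|\le C\alpha_k$ and Hölder's inequality give

$$\sum_k\alpha_k^{5/2}=O_{\mathrm P}(n),\qquad\sum_k|E^k|=O_{\mathrm P}(n\zeta),\qquad\sum_k|E^k|^2=O_{\mathrm P}(n\zeta^{1/3}).\tag{C.1}$$

A *data matrix* has one column for each date $t=K+1,\dots,T$ and is divided by $\sqrt{T-K}$. Let $\mathbf Z,\mathbf U,\mathbf\Psi,\mathbf\Phi$ be the data matrices of $\hat Z_t$, $u_t$, $E(L)u_t$ and $\hat A(L)\xi_t$, where $E$ stacks the $E^k$. Then

$$\mathbf Z=R\mathbf U+\mathbf W,\qquad\mathbf W=\mathbf\Psi+\mathbf\Phi.$$

**Lemma 6** *We have $\|\mathbf W\|^2=o_{\mathrm P}(n)$, $\|R'\mathbf W\|=O_{\mathrm P}(n\zeta)$ and $\|\mathbf W\mathbf U'\|=O_{\mathrm P}(\sqrt n\,\zeta)$.*

PROOF. Let $y_t$ be an $r$-dimensional stationary Gaussian process with spectral density at most $CI$. We claim that the norm of the data matrix of $(y_t',\dots,y_{t-l+1}')'$ is, in $L^a$, at most

$$C_a\big(1+l\sqrt{r/T}\big).\tag{C.2}$$

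Indeed, a linear combination of the rows with unit coefficient vector comes from a scalar process with variance at most $C$ and spectral density at most $Cl$. Its Euclidean norm has mean at most $C$ and is a $C\sqrt{l/T}$-Lipschitz function of standard Gaussian variables. Gaussian concentration and a union bound over a $\frac12$-net of size $5^{rl}$ give (C.2).

Apply (C.2) to the first $2K$ lags of $u_t$, and use $\|E^k_j\|\le C\alpha_k\phi_0^{K-j}$ for $j>2K$. This gives

$$\|\mathbf\Psi^k\|_F\le O_{\mathrm P}(1)\big(|E^k|+\zeta\alpha_k\big),$$

with the same $O_{\mathrm P}(1)$ factor for all $k$. By (C.1), $\|\mathbf\Psi\|^2=o_{\mathrm P}(n)$ and $\|R'\mathbf\Psi\|=O_{\mathrm P}(n\zeta)$.

Let $\mathbf\Xi$ be the data matrix of $(\xi_t',\dots,\xi_{t-K}')'$, and let $\mathbf\Xi^k$ be its part for block $k$. By (C.2), $\|\mathbf\Xi\|=O_{\mathrm P}(\sqrt n\,\zeta)$, and the $\|\mathbf\Xi^k\|$ have bounded moments of all orders. Hence

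$$\|R'\mathbf\Phi\|\le C\Big(\sum_k\alpha_k^2\Big)^{1/2}\|\mathbf\Xi\|=O_{\mathrm P}(n\zeta).$$

Separating the blocks with $\alpha_k\le\zeta^{-1/2}$ from the others,

$$\|\mathbf\Phi\|^2\le\zeta^{-1}\|\mathbf\Xi\|^2+\zeta^{1/4}\sum_k\alpha_k^{5/2}\|\mathbf\Xi^k\|^2=O_{\mathrm P}(n\zeta^{1/4}).$$

The last step uses Lemma 5 and Hölder's inequality given $\vartheta$.

Finally, with $X_t=(x_t',\dots,x_{t-K}')'$ and $\hat Z_t=\mathbb AX_t$,

$$\mathbf W\mathbf U'=\mathbb A\big(\langle X,u\rangle-(R',0,\dots,0)'\big)-R\big(\langle u,u\rangle-I\big).$$

Block $k$ of this matrix has norm at most $\alpha_k\delta_k$, where $\delta_k$ has conditional $L^a$ norms at most $C_a\sqrt{K/T}$. So $\|\mathbf W\mathbf U'\|^2=O_{\mathrm P}(nK/T)$. □

**Proof of Proposition 5.** We have $\mathbf U\mathbf U'=I+O_{\mathrm P}(T^{-1/2})$. By (2.1) and Lemma 6, the diagonal matrix $\hat\Lambda^Z$ of the first $q$ eigenvalues of $\mathbf Z\mathbf Z'$ is at least $cnI$ with probability tending to one.

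The data matrix $\mathbf V$ of $\hat v_t$ satisfies $\mathbf V\mathbf V'=I$ and $\hat\Lambda^Z\mathbf V=\mathbf V\mathbf Z'\mathbf Z$. Let $\Pi$ project onto the orthogonal complement of the row space of $\mathbf U$. Since $\mathbf Z\Pi=\mathbf W\Pi$,

$$\hat\Lambda^Z\mathbf V\Pi=\mathbf V\big[\mathbf U'R'\mathbf W+(I-\Pi)\mathbf W'\mathbf W+\Pi\mathbf W'\mathbf W\big]\Pi .$$

Also $\|\mathbf W(I-\Pi)\|=O_{\mathrm P}(1)\|\mathbf W\mathbf U'\|$. Lemma 6 now gives

$$\|\mathbf V\Pi\|\le O_{\mathrm P}(\zeta)+o_{\mathrm P}(1)\|\mathbf V\Pi\|.$$

Thus $\mathbf V=H\mathbf U+O_{\mathrm P}(\zeta)$ for a $q\times q$ matrix $H$, and $\mathbf V\mathbf V'=I$ forces $HH'=I+O_{\mathrm P}(\zeta)$. Take $\hat Q$ to be the orthogonal polar factor of $H$. The matrix $\mathbf V-\hat Q\mathbf U$ has $q$ rows, so its Frobenius norm is $O_{\mathrm P}(\zeta)$. This is the first statement.

The second follows from the first by the Cauchy–Schwarz inequality, because the sample covariance of $x_{i,t+j}$ and $u_t$ is $b_{i,j}+O_{\mathrm P}(T^{-1/2})$. □
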